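# THE BINDING SETS OF SEQUENTIAL QUADRATIC PROGRAMMING CAN BE CHAOTIC WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

In this paper, we ask which constraints bind in the subproblems of sequential quadratic programming with exact Hessians. We work near a solution where the active gradients are independent, the Hessian of the Lagrangian is positive definite, and $q\geqslant1$ active constraints have zero multipliers. Suppose that there are at least two more variables than active constraints, and let $\delta>0$. For an open set of third derivatives of the objective, and all but a fraction $\delta$ of nearby starting points, convergence is quadratic, yet any given forecast of the binding set from its past is wrong about each of the $q$ constraints with frequency at least $1/2-\delta$. With at least $q+1$ more variables than active constraints, there is an open set of third derivatives for which *every* sequence of subsets of these constraints occurs. Both results hold for the classical method. They also hold for the feasible method of Hu, Xiao and Chen with a small initial tilt when all multipliers vanish, and a positive multiplier makes the first false for that method. Finally, for the classical method on a Gaussian model with $n$ variables and $q=o(n^{2/3})$ bounds, any fixed number of initial binding sets are asymptotically independent and uniform.

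## 1. Introduction

We study the problem

$$\text{(1.1)}\qquad\text{(P)}\qquad \min f_0(x)\quad\text{such that}\quad f_j(x)\leqslant0,\quad j\in I=\{1,\dots,m\},$$

where $f_0,\dots,f_m:R^n\to R$ are of class $C^3$. Let $(x^*,\lambda^*)$ be a KKT pair with active set $I(x^*)$, and put

$$I^+=\{j:\lambda_j^*>0\},\qquad W=I(x^*)\setminus I^+,\qquad q=|W|,\qquad n_0=n-|I(x^*)|.$$

A sequential quadratic programming (SQP) method solves a quadratic subproblem at each iterate $x^k$. The constraints that hold with equality at its solution form the *binding set* $J_k$.

Under strict complementarity, that is $q=0$, and the usual regularity conditions, $J_k=I(x^*)$ for large $k$. This goes back to Robinson [**14**], and Burke and Moré [**4**] and Burke [**3**] developed a general theory of such finite identification. When $q\geqslant1$, quadratic convergence survives (see Bonnans [**2**]), but $J_k$ need not equal $I(x^*)$. Facchinei, Fischer and Kanzow [**6**] and Oberlin and Wright [**12**] recover $I(x^*)$ by separate tests.

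Hu, Xiao and Chen [**8**] built the test of [**6**] into a feasible SQP method. Their analysis therefore carries two sets, the output $A^k$ of the test and the binding set. Their Lemma 4.3 gives

$$\text{(1.2)}\qquad I^+\subseteq J_k\subseteq I(x^*)=A^k\quad\text{for large }k.$$

Later identification results for degenerate problems, such as those of Fadili, Malick and Peyré [**7**] and Curtis, Robinson and Zebiane [**5**, Theorem 3.3], give inclusions of the same kind. They do not say what happens between the two bounds. Does $J_k$ settle, or at least become periodic? The question matters because subproblem solvers are commonly started from $J_{k-1}$. We have not found it treated in the literature.

We show that, for exact Hessians and under Assumptions $A_1$–$A_3$ below, the answer can be negative whatever the first and second derivatives at $x^*$ are. If $n_0\geqslant2$, each constraint in $W$ can be almost as hard to forecast as a fair coin, from most starting points (Theorem 3.1). If $n_0\geqslant q+1$, a single problem can produce every sequence allowed by (1.2) (Theorem 4.1). Both effects occur for open sets of third derivatives. Over a fixed number of iterations, random behaviour is also typical in a large Gaussian model (Theorem 5.1).

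The proofs follow the direction of the error, which obeys a projected quadratic map. The idea of renormalising a convergent iteration is not ours: see Hubbard and Papadopol [**9**] on superattracting fixed points, and Pronzato, Wynn and Zhigljavsky [**13**] on search algorithms. Without the projection, our map is the symmetric tensor power iteration, which need not converge [**10**]. We also borrow covering relations [**16**] and Gaussian conditioning [**1**], which was applied to tensor power iteration in [**15**].

Section 2 describes the methods and derives a normal form for their errors. Sections 3, 4 and 5 prove the three theorems. Section 6 shows that two hypotheses of Theorem 3.1 cannot be dropped, and Section 7 contains concluding remarks.

## 2. Description of the methods

Write $f=(f_1,\dots,f_m)^T$, $\nabla f=(\nabla f_1,\dots,\nabla f_m)$ and $L=f_0+\lambda^Tf$. We suppose throughout that $q\geqslant1$ and that the following hold.

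**Assumption $A_1$.** The vectors $\nabla f_j(x^*)$, $j\in I(x^*)$, are linearly independent.

**Assumption $A_2$.** The matrix $H^*=\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite.

Inactive constraints are given zero initial multipliers. They never bind in the small steps considered below, so we discard them and take $I(x^*)=I$. Both methods use $H_k=\nabla^2_{xx}L(x^k,\lambda^k)$.

**CLASSICAL METHOD.** Let $d^k$ minimise $\nabla f_0(x^k)^Td+\frac12d^TH_kd$ subject to $f(x^k)+\nabla f(x^k)^Td\leqslant0$, with multiplier $\lambda^{k+1}$. Set $x^{k+1}=x^k+d^k$. For this method we put $\sigma_k\equiv0$.

**TILTED METHOD.** This is the algorithm of [**8**], started at a feasible point, with $\varepsilon^0>0$ and with the weight of $z$ normalised to one. Its other parameters are a positive vector $r\in R^m$, $\tau\in(2,3)$, $\nu,\sigma_1\in(0,1)$ and $\alpha\in(0,1/2)$. Near $x^*$ its first three steps return $A^k=I(x^*)$, by [**6**]. Omitting the index $k$, the remaining steps are as follows.

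*Step A.* Minimise $z+\frac12d^THd$ subject to $\nabla f_0(x)^Td\leqslant z$ and $f(x)+\nabla f(x)^Td\leqslant\sigma zr$. If $(u_0,u)$ are the multipliers, set $\lambda^+=u/u_0$. The binding set refers to the last $m$ constraints.

*Step B.* Put $\rho_j=\|d\|^\tau$ if $\|d\|^2\geqslant r_j\sigma|z|$, and $\rho_j=r_j\sigma^\nu|z|\|d\|$ otherwise. Let $\widetilde d$ be the solution of least $H$-norm of

$$\nabla f(x)^T\widetilde d=-h,\qquad h=f(x+d)-f(x)-\nabla f(x)^Td+\sigma zr+\rho .$$

Replace $\widetilde d$ by zero if $\|\widetilde d\|>\|d\|$.

*Step C.* Backtrack from $t=1$ until $x^+=x+td+t^2\widetilde d$ is feasible and $f_0(x^+)\leqslant f_0(x)+\alpha t\nabla f_0(x)^Td$. Set $\sigma^+=\min\{\sigma_1,\|d\|^\nu\}$.

Both subproblems are solved by any solution of

$$\text{(2.1)}\qquad\begin{gathered}(1+\sigma r^T\lambda^+)Hd+\nabla_xL(x,\lambda^+)=0,\qquad z=\nabla f_0(x)^Td,\\ 0\leqslant\lambda^+\perp\sigma zr-f(x)-\nabla f(x)^Td\geqslant0 .\end{gathered}$$

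Indeed, (2.1) gives their KKT conditions with $u_0=(1+\sigma r^T\lambda^+)^{-1}$. Near $(x^*,\lambda^*)$ their solutions and multipliers are unique, since $H$ is positive definite and their constraint gradients are independent. Until Section 6 we also assume the following.

**Assumption $A_3$.** If the tilted method is used, then $\lambda^*=0$ and $\sigma_1r_j\|H^*\|<1$ for all $j$.

Take $x^*=0$ and put $B=\nabla f(0)$. Choose linear coordinates $x=(y,w)\in R^m\times R^{n_0}$ such that

$$y=-B^Tx,\qquad x^TH^*x=y^TGy+|w|^2,$$

with $G$ positive definite. We write $|\cdot|$ for the Euclidean norm in these coordinates and keep $\|\cdot\|$ for the original one. The error is $\zeta=(x,\mu)$, where $\mu=\lambda-\lambda^*$.

Let $c(x)$ be the cubic Taylor term of $L_*(x)=L(x,\lambda^*)$ at $0$. By the *second-order data* we mean the derivatives of order at most two of $f_0,\dots,f_m$ at $0$, together with the parameters of the method. Adding a cubic form to $f_0$ changes $c$ arbitrarily and preserves these data.

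Given $p=(p_y,p_w)$ and $b\in R^m$, let $S(p,b)=(y,w,\mu)$ be the solution of

$$\text{(2.2)}\qquad\begin{gathered}w=p_w,\qquad Gy-\mu=p_y,\\ y_j+b_j=0\quad(j\in I^+),\qquad0\leqslant\mu_j\perp y_j+b_j\geqslant0\quad(j\in W).\end{gathered}$$

This is the KKT system of a strictly convex quadratic program with independent constraints. Hence $S$ is single-valued, piecewise linear, positively homogeneous and Lipschitz. Its components $(y,\mu)$ depend only on $(p_y,b)$.

We say that a locally Lipschitz map $e(\zeta,\sigma)$ has *size* $K$ if, for small $\zeta\ne0$ and $0\leqslant\sigma\leqslant\sigma_1$,

$$|e|\leqslant K|\zeta|^2,\qquad|D_\zeta e|\leqslant K|\zeta|,\qquad|D_\sigma e|\leqslant K|\zeta|^2,$$

where the derivative bounds hold almost everywhere.

**Lemma 2.1.** *There are maps $e_1,e_2$ of size $K$, with $K$ determined by the second-order data, such that the following hold.*

(i) *For small $\zeta$, the system* (2.1) *is solved by $\widehat\zeta=(x+d,\lambda^+-\lambda^*)$, where*

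$$\text{(2.3)}\qquad\widehat\zeta=S(p,b),\qquad(p,b)=(\nabla c(x),0)+e_1.$$

*The slacks in* (2.1) *are the components of $\widehat y+b$.*

(ii) *Define $\zeta^+=\widehat\zeta+e_2$, with $\sigma^+=0$ for the classical method and $\sigma^+=\|d\|^\nu$ for the tilted method. Fix $C_1$, and let $\zeta$ be small with $0<|\zeta|\leqslant C_1|x|$. Then $(\zeta^+,\sigma^+)$ is the next iterate, provided that $x$ is feasible in the tilted case. Moreover, $\sigma^+$, $|\zeta||D_\zeta\sigma^+|$ and $|D_\sigma\sigma^+|$ tend to zero with $\zeta$ in this region.*

PROOF: Here $K$ denotes constants determined by the second-order data, and $C$ denotes arbitrary constants. Note that $\sigma\lambda^*=0$ and $\sigma\nabla f_0(0)=0$. Write $\widehat\zeta=(\widehat x,\widehat\mu)$. The first equation of (2.1) reads $H^*\widehat x+B\widehat\mu=\nabla c(x)+R_1$, and the slack vector is $R_2-B^T\widehat x$, where

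$$\begin{aligned}R_1={}&\big[\nabla^2L_*(x)x-\nabla L_*(x)-\nabla c(x)\big]+\sum_j\mu_j\nabla^2f_j(x)x\\&+(H^*-H)\widehat x+(B-\nabla f(x))\widehat\mu-\sigma(r^T\widehat\mu)Hd,\\R_2={}&\nabla f(x)^Tx-f(x)+(B-\nabla f(x))^T\widehat x+\sigma zr.\end{aligned}$$

The bracket has derivative $(D^3L_*(x)-D^3L_*(0))[x]=o(|x|)$. Thus $R=(R_1,R_2)$ is $C^1$ and, for small $|\widehat\zeta|\leqslant|\zeta|$,

$$\begin{aligned}|R|&\leqslant K|\zeta|^2+C|\zeta||\widehat\zeta|,&|D_\zeta R|&\leqslant K|\zeta|+C|\widehat\zeta|,\\|D_{\widehat\zeta}R|&\leqslant C|\zeta|,&|D_\sigma R|&\leqslant K|\zeta|^2.\end{aligned}$$

Therefore $\widehat\zeta\mapsto S((\nabla c(x),0)+R)$ is a contraction of the ball of radius $|\zeta|$. Subtracting two fixed point equations shows that its fixed point has size $C$. Substituting back, we find that $e_1=R$ has size $2K$ on a smaller neighbourhood. Since $\lambda_j^*+\widehat\mu_j>0$ for $j\in I^+$, the fixed point solves (2.1). This proves (i). It also proves (ii) for the classical method, with $e_2=0$.

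For the tilted method, let $e_2=(\widetilde d,0)$, computed with $\rho_j=\|d\|^\tau$. As $d=-x+\widehat x$, the vector $h$ has size $K$. So does

$$\widetilde d=-H^{-1}\nabla f(\nabla f^TH^{-1}\nabla f)^{-1}h.$$

In the region of (ii) we have $d=-x+O(|x|^2)$ and $-z=(1+o(1))d^TH^*d$. By $A_3$, Step B does choose $\rho_j=\|d\|^\tau$, and it keeps $\widetilde d$. Furthermore,

$$f_j(x+d+\widetilde d)\leqslant-\|d\|^\tau+O(|x|^3)<0,$$

$$f_0(x)+\alpha z-f_0(x+d+\widetilde d)=\big(\tfrac12-\alpha+o(1)\big)x^TH^*x>0 .$$

So the unit step is accepted. The three quantities at the end of (ii) are $O(|\zeta|^\nu)$. ∎

**Lemma 2.2.** *Let $c_0$ be a cubic form and let $\eta>0$. There is a nonempty open set $\mathcal C$ of cubic forms, determined by $c_0$, $\eta$ and the second-order data, with the following property. If $c\in\mathcal C$ then, after $\zeta$ is multiplied by a positive constant, Lemma 2.1 holds with $c_0$ in place of $c$ and with $e_1,e_2$ of size $\eta$.*

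PROOF: Let $\mathcal C$ consist of the forms $M\widetilde c$, where $M>2K/\eta$ and $\nabla(\widetilde c-c_0)$ has size less than $\eta/2$. Since $S$ is homogeneous, passing to the variable $M\zeta$ replaces $c$ by $\widetilde c$ and $K$ by $K/M$. Now absorb $\nabla(\widetilde c-c_0)$ into $e_1$. ∎

**Remark 1.** For the classical method with linear constraints, the step does not depend on $\mu$, and the terms that contribute to $K$ vanish. Hence $K$ can be any positive number, $e_1=o(|x|^2)$, and every $M>0$ is allowed in Lemma 2.2.

## 3. Unpredictable binding sets

A *forecast* is any rule that assigns a set $\widehat J_k$ to each history $(J_1,\dots,J_{k-1})$. It *errs on $j$ at time $k$* if $j$ belongs to exactly one of $J_k$ and $\widehat J_k$. We first prove a lemma on approximate angle doubling.

**Lemma 3.1.** *Fix an integer $T\geqslant2$. For all small $\gamma>0$, real sequences $\theta_0,\dots,\theta_T$ with $|\theta_{i+1}+2\theta_i|\leqslant\gamma$ have the following properties.*

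(i) *At most one $i<T$ satisfies $|\cos2\theta_i|<\gamma$.*

(ii) *Fix a unit interval and signs $s_0,\dots,s_{T-1}$. There are two intervals of length $6$ whose union contains $\theta_T$ whenever $\theta_0$ lies in the unit interval and $s_i\cos2\theta_i\geqslant-\gamma$ for all $i<T$.*

PROOF: We have $|\theta_{i+l}-(-2)^l\theta_i|\leqslant2^l\gamma$. If $\cos2\theta=0$, then $\cos2^{l+1}\theta=\pm1$ for every $l\geqslant1$. This gives (i) by continuity.

For (ii), let $F$ be the set of $\theta$ with $s_i\cos2^{i+1}\theta\geqslant0$ for all $i<T$. It is even and $\pi$-periodic. Modulo these symmetries, doubling is the tent map of $[0,\pi/2]$, and the sign of $\cos2\theta$ selects one of its two branches. Hence $F$ consists, modulo $\pi$, of two intervals of length $\pi2^{-T-1}$.

By compactness, $\theta_0$ is within $2^{-T}$ of $F$ when $\gamma$ is small. So it lies in one of at most two intervals of length $4\cdot2^{-T}$. Taking $2^T\gamma\leqslant1$ finishes the proof. ∎

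**Theorem 3.1.** *Suppose that $A_1$–$A_3$ hold, $n_0\geqslant2$ and $0<\delta<1/2$. There are a nonempty open set $\mathcal C$ of cubic forms and an open cone $\Gamma$ containing at least a fraction $1-\delta$ of the unit ball, both determined by $\delta$ and the second-order data, with the following property. If $c\in\mathcal C$, there is a neighbourhood $U$ of $0$ such that, for starts $\zeta^1\in\Gamma\cap U$ (feasible ones for the tilted method):*

(i) *the iterates converge to $x^*$, with $|x^{k+1}|\asymp|x^k|^2$;*

(ii) *for every forecast, almost every start and every $j\in W$,*

$$\liminf_{N\to\infty}\frac1N\#\{k\leqslant N:\text{the forecast errs on }j\text{ at time }k\}\geqslant\frac12-\delta .$$

PROOF: Put $\omega=w_1+iw_2$, and let $\xi$ collect the other coordinates of $\zeta$. Take $\Gamma=\{|\xi|<D|\omega|\}$, with $D\geqslant1$ large enough for the volume requirement. Choose $T\geqslant2$, and then $\gamma\leqslant2^{-T}$ as in Lemma 3.1, so that

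$$\text{(3.1)}\qquad24(1+T2^q)e^{-2\delta^2T}(1-\gamma)^{-2T}\leqslant\tfrac12 .$$

a. *The cubic form.* A minimiser of $v^TG_{WW}v$ over the simplex satisfies $G_{WW}v>0$. Perturbing it gives $v>0$ with $a=G_{WW}v>0$. Extend $a$ by zero on $I^+$, and apply Lemma 2.2 to

$$c_0=\tfrac13\operatorname{Re}\omega^3+\varepsilon(a^Ty)\operatorname{Re}\omega^2 .$$

The gradient of the first term is $\overline\omega^{\,2}$. By (2.2), both $\omega^+-\overline\omega^{\,2}$ and $\xi^+$ have size $O(\varepsilon+\eta)$.

Introduce $\varphi=\log\omega$, without reducing its imaginary part $\theta$ modulo $2\pi$, and put $\chi=(\xi/|\omega|,\sigma)$. Consider the convex domain given by $\operatorname{Re}\varphi<-C_2$, $|\xi|/|\omega|\leqslant D$ and $0\leqslant\sigma\leqslant\sigma_1$. On it the iteration lifts to

$$\text{(3.2)}\qquad\varphi^+=2\overline\varphi+g_1(\varphi,\chi),\qquad\chi^+=g_2(\varphi,\chi),$$

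where $g_1=\log(\omega^+/\overline\omega^{\,2})$. Take $\varepsilon,\eta$ small and then $C_2$ large. By the size bounds and Lemma 2.1(ii), the suprema and Lipschitz constants of $g_1,g_2$ are at most $\gamma$, and the domain is invariant. This proves (i).

b. *The binding sets.* In (2.3) we have

$$(p_y,b)=\varepsilon|\omega|^2(a\cos2\theta,\,0)+O(\eta|\zeta|^2).$$

At $(p_y,b)=(a,0)$ the solution of (2.2) has $y_W=v>0$. At $(-a,0)$ it has $\mu_W=a_W>0$. Therefore, if $\eta$ is small compared with $\varepsilon\gamma/D^2$,

$$\text{(3.3)}\qquad\cos2\theta_k\geqslant\gamma\ \Rightarrow\ J_k=I^+,\qquad\cos2\theta_k\leqslant-\gamma\ \Rightarrow\ J_k=I .$$

c. *Each history has small measure.* Fix $\chi_1$ and a unit square of values $\varphi_1$. If two states satisfy $|\Delta\chi|\leqslant|\Delta\varphi|$, then (3.2) gives

$$|\Delta\varphi^+|\geqslant(2-2\gamma)|\Delta\varphi|,\qquad|\Delta\chi^+|\leqslant2\gamma|\Delta\varphi|\leqslant|\Delta\varphi^+|.$$

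Hence any two of our orbits satisfy

$$\text{(3.4)}\qquad|\Delta\varphi_{N+1}|\geqslant(2-2\gamma)^N|\Delta\varphi_1|.$$

Prescribe $J_1,\dots,J_{lT}$, and divide time into blocks of length $T$. Suppose that $\varphi$ lies in a given unit square at the start of a block. After the block, its real part lies in an interval of length $2^T+2\leqslant2^{T+1}$. By (3.3) and Lemma 3.1(ii), its imaginary part lies in two intervals of length $6$.

By induction, $\varphi_{lT+1}$ lies in a union of $(24\cdot2^T)^l$ unit squares. By (3.4), the starts that reach any one square form a set of diameter at most $\sqrt2(2-2\gamma)^{-lT}$. So the starts with the prescribed history have area at most

$$\text{(3.5)}\qquad2\cdot24^l\,2^{-lT}(1-\gamma)^{-2lT}.$$

d. *Few histories are forecast well.* Fix a forecast and $j\in W$. By (3.3) and Lemma 3.1(i), each block contains at most one set other than $I^+$ and $I$. A history can be reconstructed, one term at a time, from the positions and values of these exceptional sets and the times at which the forecast errs on $j$.

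The exceptional sets can be chosen in at most $(1+T2^q)^l$ ways. By Hoeffding's inequality, at most $2^{lT}e^{-2\delta^2lT}$ subsets of $\{1,\dots,lT\}$ have no more than $(1/2-\delta)lT$ elements. By (3.5) and (3.1), the starts for which the forecast makes so few errors have area at most $2\cdot2^{-l}$.

The Borel–Cantelli lemma proves (ii) for almost every $\varphi_1$. All sets involved are Borel, so Fubini's theorem completes the proof. ∎

Apply the theorem to the countably many forecasts $\widehat J_k=J_{k-l}$. For almost every such start, no constraint in $W$ has an eventually periodic status, and the lower average of $|J_k\triangle J_{k-1}|$ is at least $(1/2-\delta)q$.

**Remark 2.** By Remark 1, for the classical method the conclusions hold after a suitable, arbitrarily small, cubic perturbation of any strictly convex quadratic program with $A_1$, $q\geqslant1$ and $n_0\geqslant2$. They also hold, for all sufficiently small $\varepsilon>0$, for the strongly convex problem

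$$\min\ \tfrac12|x|^2+\tfrac13w_1^3-w_1w_2^2+\varepsilon y(w_1^2-w_2^2)+|x|^4\quad\text{such that}\quad y\geqslant0,$$

where $x=(y,w_1,w_2)$.

## 4. Prescribed binding sets

In Section 3 the constraints of $W$ mostly move together. We now control them separately. We use the Poincaré–Miranda theorem [**11**]: a continuous map from a box in $R^N$ to $R^N$ has a zero if each component takes opposite signs on the corresponding pair of opposite faces.

**Theorem 4.1.** *Suppose that $A_1$–$A_3$ hold and $n_0\geqslant q+1$. There is a nonempty open set $\mathcal C$ of cubic forms, determined by the second-order data, with the following property. If $c\in\mathcal C$ and $W_1,W_2,\dots$ are arbitrary subsets of $W$, then there are feasible points $x^1$ arbitrarily close to $x^*$ for which, with $\lambda^1=\lambda^*$,*

$$J_k=I^+\cup W_k\quad\text{for all }k,\qquad x^k\to x^*,\qquad|x^{k+1}|\asymp|x^k|^2 .$$

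PROOF: For $u\in R^W$ put

$$P(u)=\tfrac12G_{WW}(\mathbf 1+u)-\tfrac12(\mathbf 1-u),$$

extended by zero on $I^+$. If $v\in\{\pm1\}^W$, the solution of (2.2) at $(p_y,b)=(P(v),0)$ has $y_W=(\mathbf 1+v)/2$ and $\mu_W=(\mathbf 1-v)/2$. Choose $\beta\in(0,1/2)$ so that the positive components of $y_W$ and $\mu_W$ stay positive when $v$ is replaced by any point of

$$Q(v)=\{u:|u-v|_\infty\leqslant\beta\}.$$

Put $\Lambda=4/\beta$.

Name $q+1$ of the coordinates of $w$ as $t$ and $s_j$, $j\in W$. Let $\xi$ collect the other coordinates of $\zeta$, and put $u=s/(\kappa t)$. Apply Lemma 2.2 to

$$c_0=\frac{t^3}3+\Lambda\sum_{j\in W}\Big(\frac{s_j^3}{3\kappa}-\kappa t^2s_j\Big)+\varepsilon t^2y^TP\Big(\frac s{\kappa t}\Big),$$

which is a cubic form because $P$ is affine. For small $t>0$, $|u|_\infty\leqslant2$ and $|\xi|\leqslant t$, we obtain

$$\begin{aligned}t^+&=t^2\big(1+O(\Lambda\kappa^2+\varepsilon+\eta)\big),\\s_j^+&=\kappa t^2\big(\Lambda(u_j^2-1)+O(\varepsilon/\kappa^2+\eta/\kappa)\big),\\|\xi^+|&=O(\varepsilon+\eta)t^2,\\(p_y,b)&=\varepsilon t^2\big((P(u),0)+O(\eta/\varepsilon)\big).\end{aligned}$$

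Choose $\kappa$, $\varepsilon$ and $\eta$ small, in this order. Then

$$\text{(4.1)}\qquad\tfrac12t^2\leqslant t^+\leqslant2t^2,\qquad|\xi^+|\leqslant t^+,\qquad|u_j^+-\Lambda(u_j^2-1)|\leqslant1,$$

and $u\in Q(v)$ implies that the binding set is $I^+\cup\{j:v_j=-1\}$. In particular,

$$\text{(4.2)}\qquad|u_j|=1+\beta\ \Rightarrow\ u_j^+>2,\qquad|u_j|=1-\beta\ \Rightarrow\ u_j^+<-2 .$$

Let $v^k$ equal $-1$ on $W_k$ and $1$ elsewhere. Fix a small $t^1>0$. Let $\xi^1$ have $y$-part $t^1\mathbf 1/\sqrt m$ and all other components zero. Then $x^1$ is feasible for every $u^1\in Q(v^1)$.

Given $(u^1,\dots,u^N)\in Q(v^1)\times\dots\times Q(v^N)$, construct states as follows. Apply the map of Lemma 2.1(ii) to state $k$, and then overwrite the $u$-coordinate of the result by $u^{k+1}$. By (4.1), these states stay in the region above, and they depend continuously on the $u^k$.

Let $F_k$ be the overwritten value minus $u^{k+1}$, with $u^{N+1}=0$. By (4.2), the $j$th component of $F_k$ has opposite signs on the two faces belonging to $u_j^k$. Hence $(F_1,\dots,F_N)$ has a zero, which is a true orbit visiting $Q(v^1),\dots,Q(v^N)$.

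The sets of $u^1$ with this property are nonempty, compact and decreasing in $N$. Any point of their intersection gives the required start, and (4.1) gives the rate. ∎

## 5. Random problems

We next choose the cubic term at random. Consider

$$\text{(5.1)}\qquad\min\ \tfrac12|x|^2+c(x)+|x|^4\quad\text{such that}\quad x_1,\dots,x_q\geqslant0,$$

where $c(x)=3^{-1/2}\sum g_{ijl}x_ix_jx_l$ and the $g_{ijl}$ are independent standard normal variables. Let $\Pi$ be the projection on the feasible set. The subscript $y$ denotes the first $q$ coordinates.

Start the classical method at $su^1$, where $u^1=\mathbf 1/\sqrt n$, and define

$$h^k=\nabla c(u^k),\qquad u^{k+1}=\Pi h^k/|\Pi h^k| .$$

By Remark 1, $x^+=\Pi\nabla c(x)+o(|x|^2)$. Fix $N$, and suppose that $\Pi h^k$ and all components of $h_y^k$ are nonzero for $k\leqslant N$. Then (2.3) shows that, for all sufficiently small $s>0$,

$$\text{(5.2)}\qquad J_k=\{j\leqslant q:h^k_j<0\},\qquad k\leqslant N.$$

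We use $O_P$ and $o_P$ for orders in probability as $n\to\infty$, and put $\beta_n=q/n+n^{-1/2}$.

**Lemma 5.1.** *Let $q=o(n)$ and fix $k$. Given $h^1,\dots,h^{k-1}$, the vector $h_y^k$ is Gaussian. Its mean is $O_P(\beta_n\sqrt q)$. Its covariance is $1-O_P(\beta_n^4)$ times the identity, plus a matrix of rank at most $k$ and norm $O_P(q/n)$.*

PROOF: We prove the lemma by induction, together with

$$\text{(5.3)}\qquad\begin{aligned}&\langle u^i,u^l\rangle=O_P(\beta_n)\ \ (i<l\leqslant k),&&|u_y^i|=O_P(\sqrt{q/n})\ \ (i\leqslant k),\\&|h^i|=O_P(\sqrt n)\ \ (i<k),&&|h_y^i|=O_P(\sqrt q)\ \ (i<k).\end{aligned}$$

These estimates hold for $k=1$. Since $\mathbb E\,c(x)c(x')=\langle x,x'\rangle^3/3$, the gradients at fixed unit vectors $u^i,u^l$ have covariance

$$\Sigma_{il}=\langle u^i,u^l\rangle^2E_n+2\langle u^i,u^l\rangle u^l(u^i)^T,$$

where $E_n$ is the identity. Each $u^i$ is determined by the earlier observations. Conditioning successively, we may therefore use Gaussian regression with the points regarded as fixed. The conditional mean and covariance of $h^k$ are

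$$\overline h=\Sigma_{k,<}\Sigma_{<,<}^{-1}h^{<},\qquad V=\Sigma_{kk}-\Sigma_{k,<}\Sigma_{<,<}^{-1}\Sigma_{<,k},$$

where $<$ stands for the indices below $k$. The diagonal blocks lie between $E_n$ and $3E_n$, and the others have norm $O_P(\beta_n)$. So $\|\Sigma_{<,<}^{-1}\|\leqslant2$ with probability tending to one. It follows that $|\overline h|=O_P(\beta_n\sqrt n)$ and $\|V\|\leqslant3$.

Let $Z$ be the span of $u^1,\dots,u^k$. Every block preserves $Z$ and $Z^\perp$, and acts on $Z^\perp$ as the scalar $\langle u^i,u^l\rangle^2$. Thus $V$ acts on $Z^\perp$ as a scalar $1-O_P(\beta_n^4)$.

The $Z^\perp$-part of $\overline h$ is a combination of the $Z^\perp$-parts of the $h^l$, $l<k$, with coefficients $O_P(\beta_n^2)$. These parts have norm at most $|h^l_y|$, because $\Pi h^l\in Z$. Also, by (5.3), every unit vector of $Z$ has $y$-part $O_P(\sqrt{q/n})$. These facts give the assertions on the mean and covariance.

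They also give $|h_y^k|=O_P(\sqrt q)$, and show that both $|h^k|$ and $|\Pi h^k|$ equal $(1+o_P(1))\sqrt n$. Finally, for $i\leqslant k$,

$$|\langle\Pi h^k,u^i\rangle|\leqslant|\langle h^k,u^i\rangle|+|h_y^k||u_y^i|=O_P\big(\beta_n\sqrt n+1+q/\sqrt n\big)=O_P(\beta_n\sqrt n).$$

This proves (5.3) for $k+1$. ∎

**Theorem 5.1.** *Fix $N$, and let $n\to\infty$ with $q=o(n)$. With probability tending to one,* (5.2) *holds for all small $s$. The sets in* (5.2) *can be coupled with independent uniformly distributed subsets $J_1',\dots,J_N'$ of $\{1,\dots,q\}$ so that $|J_k\triangle J_k'|=o_P(q)$. If $q=o(n^{2/3})$, the total variation distance between the laws of the two sequences tends to zero.*

PROOF: The first assertion follows from Lemma 5.1 and its proof. Standardising the conditional laws gives independent standard normal vectors $g^1,\dots,g^N\in R^q$ with $|h_y^k-g^k|=o_P(\sqrt q)$. For any $t>0$, the signs of $h^k_y$ and $g^k$ differ in at most

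$$\#\{j:|g_j^k|\leqslant t\}+t^{-2}|h_y^k-g^k|^2$$

places. The first term has mean at most $tq$, which proves the second assertion.

If $q=o(n^{2/3})$, then $\beta_n\sqrt q\to0$. The conditional mean of $h_y^k$ is then $o_P(1)$, and so is the Frobenius distance of its covariance from the identity. By the formula for Gaussian relative entropy and Pinsker's inequality, its conditional law is within $o_P(1)$ of the standard normal law in total variation. Taking expectations and summing over $k\leqslant N$ finishes the proof. ∎

## 6. Two cases of predictability

We first show that $n_0\geqslant2$ cannot be replaced by $n_0\geqslant1$ in Theorem 3.1.

**Theorem 6.1.** *Let $x=(y,w)\in R^2$, with the single constraint $y\geqslant0$, and suppose that $\nabla f_0(0)=0$ and $H^*=E_2$. For almost every $c$, there is a forecast whose errors have frequency zero along every sequence of the classical method that converges to $0$.*

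PROOF: Put $v^0=(0,1)$ and $v^{i+1}=\nabla c(v^i)$. For $i\geqslant1$, the components of $v^i$ are polynomials in the coefficients of $c$. They are not identically zero, as $c=(y+w)^3$ shows. So all of them are nonzero for almost every $c$. Let $N\leqslant\infty$ be the first $i\geqslant1$ with $v_y^i<0$.

If the iterates reach $0$, then $J_k$ is constant afterwards. Otherwise, suppose that the constraint binds at a late time $k$, so that $x^{k+1}$ is a small nonzero multiple of $v^0$. Since $\nabla c$ is even, Remark 1 shows that, for each fixed finite $i\leqslant N$ and all large such $k$, the constraint binds at time $k+i$ exactly when $i=N$.

Thus, if it binds infinitely often, the gaps between binding times eventually equal $N$ when $N<\infty$, and tend to infinity when $N=\infty$. Use $\widehat J_k=J_{k-N}$ in the first case and $\widehat J_k=J_{k-1}$ in the second. ∎

We now drop $A_3$. A positive multiplier makes the tilt shorten the step, and this freezes the direction of the error.

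**Theorem 6.2.** *Suppose that $A_1$ and $A_2$ hold and $\lambda^*\ne0$. There are $\overline\sigma>0$ and a nonempty open cone $\Gamma_0$, both independent of $c$, with the following property. If $\sigma_1\leqslant\overline\sigma$, then every sufficiently small $\zeta^1\in\Gamma_0$ is a feasible start from which the tilted method converges to $x^*$, with*

$$J_k=I^+\quad\text{for all }k,\qquad|x^{k+1}|\asymp|x^k|^{\psi},\qquad\psi=\tfrac12\big(1+\sqrt{1+4\nu}\big).$$

*In particular, both conclusions of Theorem 3.1 fail for small $\delta$.*

PROOF: Fix $\nu'\in(\nu,1)$ and $\kappa=1/(4\sqrt q)$. For feasible $x\ne0$ put

$$s=-\lambda^{*T}f(x),\qquad\vartheta=\frac{|\zeta|^{\nu'}}\sigma+\frac s{|x|},\qquad\gamma=\frac{\sigma r^T\lambda^*}{1+\sigma r^T\lambda^*}\asymp\sigma .$$

Suppose that $y_j\geqslant\kappa|x|$ for $j\in W$. We write $o(1)$ for quantities that are small when $\sigma$, $\vartheta$ and $\zeta$ are. Any term bounded by a constant times $|\zeta||x|$ is at most $\sigma\vartheta|x|$ for small $\zeta$. For this reason the constants in the bounds $O(\sigma\vartheta|x|)$ below do not depend on $c$.

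a. *The subproblem.* Solve the equations of (2.1) with $\lambda_W^+=0$ and with zero slacks on $I^+$. At $x=0$ the solution is $(d,\mu^+)=0$, so the implicit function theorem gives $(d,\mu^+)=O(|x|)$. Multiplying the first equation by $d$ yields

$$\text{(6.1)}\qquad-z=d^THd-\frac{(\lambda^+)^Tf(x)}{1+\sigma r^T\lambda^+}=O(s+|x|^2).$$

For $v=x+d-\gamma x$, the same equations give

$$(1+\sigma r^T\lambda^*)H^*v+B\mu^+=O(\sigma\vartheta|x|),\qquad(B^Tv)_{I^+}=O(\sigma s+|x|^2)=O(\sigma\vartheta|x|).$$

Hence $v$ and $\mu^+$ are $O(\sigma\vartheta|x|)$. The slack of $j\in W$ is therefore $\gamma y_j+O(\sigma\vartheta|x|)>0$. So (2.1) holds, and the binding set is $I^+$.

b. *The unit step.* In Step B we have $\rho=o(|x|^2)$ and $\widetilde d=O(|x|^2+\sigma|z|)=O(\sigma\vartheta|x|)$. Put $x^+=x+d+\widetilde d$. Then $-f_j(x^+)$ equals the $j$th slack plus $\rho_j+O(|x|^3+\sigma|z||x|)$. The last term is $o(\rho_j)$ for either choice of $\rho_j$. Thus $x^+$ is feasible and $s^+=o(|x|^2)$.

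Since $f_0=L_*+s$, we get

$$f_0(x)-f_0(x^+)=s+\tfrac12x^TH^*x+o(|x|^2).$$

By (6.1), $-z=(1+o(1))(s+x^TH^*x)$. As $\alpha<1/2$, the unit step is accepted.

c. *Induction.* We have shown that $x^+=\gamma(x+O(\vartheta|x|))$. So $|x^+|\asymp\sigma|x|$ and $|\zeta^+|\leqslant|x|/2$, and the direction of $x$ moves by $O(\vartheta)$. Also $\sigma^+\asymp|x|^\nu$, whence

$$\vartheta^+=O\big(|x|^{\nu'-\nu}+|x|/\sigma\big).$$

For $k\geqslant2$ we have $|x^k|/\sigma_k=O(|x^{k-1}|^{1-\nu})$. Thus, for as long as our suppositions hold, $\sum_{k\geqslant2}\vartheta_k$ is bounded by a quantity that tends to zero with $\zeta^1$.

Define $\Gamma_0$ by $y_j>2\kappa|x|$ for $j\in W$ and $\kappa_1|x|<y_j<2\kappa_1|x|$ for $j\in I^+$. Its points near $0$ are feasible and have $\vartheta_1=O(\kappa_1)$. For small $\kappa_1$, the total movement of the direction is less than $\kappa$. Hence the suppositions hold for all $k$.

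Finally, $a_k=\log|x^k|$ satisfies $a_{k+1}=a_k+\nu a_{k-1}+O(1)$. Since $\psi^2-\psi=\nu$, this reads

$$a_{k+1}-\psi a_k=(1-\psi)(a_k-\psi a_{k-1})+O(1).$$

As $|1-\psi|<1$, the left side is bounded. This is the stated rate. ∎

## 7. Concluding remarks

We have described what the binding set can do within the inclusions (1.2). Under $A_1$–$A_3$ with $n_0\geqslant q+1$, the second-order data place no further restriction on it. Already with $n_0\geqslant2$, it can be almost unpredictable from its own past, although the iterates converge quadratically and the set $A^k$ is constant. The test of [**6**] therefore cannot be replaced by waiting for the binding set to settle.

We have not determined the least $n_0$ for which Theorem 4.1 holds when $q\geqslant2$. Nor have we decided whether the tilted method with a positive multiplier settles from almost every nearby start. Theorem 5.1 concerns a fixed number of iterations, and quasi-Newton updates are not covered.

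## References

[1] E. Bolthausen, 'An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model', *Comm. Math. Phys.* **325** (2014), 333–366.

[2] J.F. Bonnans, 'Local analysis of Newton-type methods for variational inequalities and nonlinear programming', *Appl. Math. Optim.* **29** (1994), 161–186.

[3] J.V. Burke, 'On the identification of active constraints II: the nonconvex case', *SIAM J. Numer. Anal.* **27** (1990), 1081–1102.

[4] J.V. Burke and J.J. Moré, 'On the identification of active constraints', *SIAM J. Numer. Anal.* **25** (1988), 1197–1211.

[5] F.E. Curtis, D.P. Robinson and L. Zebiane, 'Active-set identification in noisy and stochastic optimization', arXiv:2509.00888.

[6] F. Facchinei, A. Fischer and C. Kanzow, 'On the accurate identification of active constraints', *SIAM J. Optim.* **9** (1998), 14–32.

[7] J. Fadili, J. Malick and G. Peyré, 'Sensitivity analysis for mirror-stratifiable convex functions', *SIAM J. Optim.* **28** (2018), 2975–3000.

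[8] Q.-J. Hu, Y.-H. Xiao and Y. Chen, 'An active set sequential quadratic programming algorithm for nonlinear optimisation', *Bull. Austral. Math. Soc.* **74** (2006), 69–83.

[9] J.H. Hubbard and P. Papadopol, 'Superattractive fixed points in $\mathbf C^n$', *Indiana Univ. Math. J.* **43** (1994), 321–365.

[10] E. Kofidis and P.A. Regalia, 'On the best rank-1 approximation of higher-order supersymmetric tensors', *SIAM J. Matrix Anal. Appl.* **23** (2002), 863–884.

[11] W. Kulpa, 'The Poincaré–Miranda theorem', *Amer. Math. Monthly* **104** (1997), 545–550.

[12] C. Oberlin and S.J. Wright, 'Active set identification in nonlinear programming', *SIAM J. Optim.* **17** (2006), 577–605.

[13] L. Pronzato, H.P. Wynn and A.A. Zhigljavsky, *Dynamical search* (Chapman and Hall/CRC, Boca Raton, 2000).

[14] S.M. Robinson, 'Perturbed Kuhn–Tucker points and rates of convergence for a class of nonlinear-programming algorithms', *Math. Program.* **7** (1974), 1–16.

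[15] Y. Wu and K. Zhou, 'Sharp analysis of power iteration for tensor PCA', *J. Mach. Learn. Res.* **25** (2024).

[16] P. Zgliczyński and M. Gidea, 'Covering relations for multidimensional dynamical systems', *J. Differential Equations* **202** (2004), 32–58.
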